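\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Pz}{P_{\mathbf{z}}}
\newcommand{\mar}{\mathrm{margin}_s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Short Proofs of the Learning Bounds\\ for Predictive Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive sparse coder applies a linear predictor to the LASSO code of its input, and both the predictor and the dictionary are learned. Mehta and Gray bounded its generalization error in the overcomplete and the infinite-dimensional settings, starting from a stability theorem for the LASSO. We give short proofs of all three results, with weaker hypotheses and no loss in the rates. Stability follows from one comparison of optimality conditions. For the learning bounds, we cover the parameters by small cells and apply concentration to the largest loss in each cell, so that the coding margin never has to be transferred to unseen data. The overcomplete bound is then a direct application of Hoeffding's inequality. In the infinite-dimensional setting, the argument removes the margin condition and improves the term $k\sqrt{s}/(\mu_{2s}\sqrt m)$ to $k/\sqrt{\mu_{2s}m}$, for $k$ atoms, $m$ examples, sparsity $s$ and incoherence $\mu_{2s}$. It also gives a dimension-free bound that needs no unlabeled sample, which answers a question of Mehta and Gray.
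\end{abstract}

\section{Introduction}

Predictive sparse coding \citep{mairal2012} represents a point $x$ by a sparse combination of the atoms $D_1,\ldots,D_k$ of a dictionary and predicts a label linearly from the coefficients. Its analysis is harder than that of reconstructive sparse coding \citep{maurer2010}, because the coefficients need not be continuous in the dictionary. \citet{mehta2012} identified a margin condition under which they are stable. Their main results are two learning bounds, one for the overcomplete setting and one that is free of the dimension. The first also appears in \citet{mehta2013}.

The margin is observed on a sample, whereas the risk involves new points. Mehta and Gray bridge this gap with a ghost sample and a permutation argument, and then track the ghost points at which the margin fails. \citet{sulam2020} gave a simpler covering proof of a finite-dimensional bound, which also allows adversarial inputs. They hold out half of the data to certify the margin, so they do not recover the original single-sample statement. The more general bound of \citet{muthukumar2022} uses an additional unlabeled sample.

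Our starting point is that the margin need not be transferred. The largest loss over a cell of hypotheses is a fixed function, and it dominates the loss of every member of the cell at every point, stable or not. Stability is needed only to show that this \emph{envelope} is nearly tight on the training sample, and that is where stability is assumed.

The devices we use are known. Suprema over parameter neighborhoods go back to \citet{wald1949} and are a one-sided form of bracketing \citep{blum1955,dehardt1971}. In infinite dimensions we smooth the envelope by the extension formula of \citet{mcshane1934}, which also arises in Wasserstein-robust learning \citep{lee2018}. Closest in spirit are \citet{wei2019}, who majorize the loss of a neural network by a Lipschitz function that agrees with it on well-behaved training data. Our contribution is to show that these devices replace most of the analysis of predictive sparse coding.

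\paragraph{Contributions}
\begin{enumerate}
\item A proof of the stability theorem in which one inequality controls both the support and the value of the code. (Theorem~\ref{thm:stab})
\item A proof of the overcomplete bound with no ghost sample, held-out data, VC argument, or union bound over sparsity and incoherence levels. (Theorem~\ref{thm:over})
\item A proof of the infinite-dimensional bound with no random subclasses, enumeration of bad indices, or Slepian's lemma. (Theorem~\ref{thm:inf})
\item As a by-product, a dimension-free bound from the training sample alone. (Theorem~\ref{thm:single})
\end{enumerate}
We use four textbook facts without proof: the optimality conditions of the LASSO, the covering bound for a Euclidean ball, Hoeffding's inequality, and the basic Rademacher bound. Each is stated below.

\subsection{The predictive sparse coding problem}

Let $H$ be $\R^d$ or a separable Hilbert space, with norm $\|\cdot\|$ and closed unit ball $B_H$. Dictionaries belong to $\cD:=(B_H)^k$ and are viewed as linear maps $\R^k\to H$. A \emph{code} of $x\in B_H$ for $D$ is any minimizer $\alpha\in\R^k$ of\footnote{The factor $\frac12$ is absent from the first display of \citet{mehta2012}. It is present in their Appendix~A, and their optimality conditions and definition of the margin require it.}
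\[
\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1 ,
\]
and $\rho=x-D\alpha$ is its \emph{residual}. The encoder $\varphi_D$ is any measurable choice of a code for each $x$; uniqueness is not assumed. We take $0<\lambda\le1$, since all codes vanish for larger $\lambda$ (see Section~\ref{sec:compare}).

Let $\cW:=rB_{\R^k}$. A hypothesis $f=(D,w)\in\cD\times\cW$ predicts $f(x)=\ip{w}{\varphi_D(x)}$. The loss $l:\cY\times\R\to[0,b]$ is $L$-Lipschitz in the prediction, and we write $l_f(x,y):=l(y,f(x))$. The training sample $\bz=((x_i,y_i))_{i=1}^m$ is iid from a distribution $P$ on $B_H\times\cY$ with input marginal $\Pi$, and $\bx:=(x_i)_{i=1}^m$. We denote the mean of a function $g$ by $Pg$ and its sample average by $\Pz g$. The quantity to be bounded is the generalization error $(P-\Pz)l_f$.

\section{Conditions and main results}

The following notions are those of \citet{mehta2012}. Write $[k]:=\{1,\ldots,k\}$, and let $\|\alpha\|_0$ count the non-zero coordinates of $\alpha$.

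\begin{definition}[$s$-incoherence]
$\mu_s(D):=\min\{\|D\alpha\|^2:\|\alpha\|=1,\ \|\alpha\|_0\le s\}$.
\end{definition}

\begin{definition}[$s$-sparsity]
The encoder $\varphi_D$ is $s$-sparse on a sample if $\|\varphi_D(x)\|_0\le s$ at each of its points.
\end{definition}

\begin{definition}[$s$-margin]
For $s\in[k]$,
\[
\mar(D,x):=\max_{\substack{\cI\subseteq[k]\\|\cI|=k-s}}\ \min_{j\in\cI}\bigl\{\lambda-|\ip{D_j}{x-D\varphi_D(x)}|\bigr\},
\]
and $\mar(D,\bx):=\min_i\mar(D,x_i)$.
\end{definition}

Note that $\mu_s(D)\le1$. The margin is at most $\lambda$ when $s<k$, and is $+\infty$ when $s=k$. A bound with zero incoherence in a denominator is read as $+\infty$.

\paragraph{Sparse coding stability}
As in \citet{kumagai2016}, we measure perturbations by $\|E\|_{1,2}:=\max_j\|E_j\|$. This is at most the operator norm, and $\|E\alpha\|\le\|E\|_{1,2}\|\alpha\|_1$.

\begin{theorem}[Sparse Coding Stability]\label{thm:stab}
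Let $x\in B_H$ and $D,\tilde D\in\cD$, with $\mu_s(D)\ge\mu>0$ and $\|D-\tilde D\|_{1,2}\le\varepsilon\le\tau^2\lambda/4$ for some $\tau>0$. Suppose that $|\ip{D_j}{x-D\varphi_D(x)}|<\lambda-\tau$ for all $j$ in a set $\cI$ of size $k-s$. Then
\[
\|\varphi_D(x)-\varphi_{\tilde D}(x)\|\le\frac{5\varepsilon\sqrt s}{4\lambda\mu},
\]
and $|\ip{\tilde D_j}{x-\tilde D\varphi_{\tilde D}(x)}|<\lambda-\tau+2\sqrt{\varepsilon/\lambda}$ for all $j\in\cI$.
\end{theorem}

The original statement uses the operator norm, requires both dictionaries to be incoherent, and has $43$ and $3$ in place of $4$ and $5/4$. Its last clause allows a loss of margin of $\tau'=\sqrt{43\varepsilon/\lambda}$. Appendix~\ref{app:stab} contains the proof.

\subsection{Main results}

Fix $\delta\in(0,1)$. The error caused by discretizing the parameters will be
\[
\beta_s(D):=\frac{3Lr\sqrt s}{2m\lambda\,\mu_s(D)} .
\]

\begin{theorem}[Overcomplete Learning Bound]\label{thm:over}
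Let $H=\R^d$. With probability at least $1-\delta$ over $\bz$, every $s\in[k]$ and $f=(D,w)$ with $m>4/(\lambda\,\mar(D,\bx)^2)$ satisfy
\[
(P-\Pz)l_f\le b\sqrt{\frac{(d+1)k\log(5m)+\log\frac1\delta}{2m}}+\beta_s(D).
\]
\end{theorem}

In the next two results $H$ is arbitrary, and
\begin{equation}\label{eq:t}
t:=(k+1)k\log(5m)+\log\frac{2km}{\delta}.
\end{equation}

\begin{theorem}[Infinite-Dimensional Learning Bound]\label{thm:inf}
Let $f=(D,w)$ be learned from $\bz$ by any algorithm, and let $\bx''\sim\Pi^m$ be an independent unlabeled sample. With probability at least $1-\delta$, for every $s\in[k]$ such that $\varphi_D$ is $s$-sparse on $\bx\cup\bx''$,
\[
(P-\Pz)l_f\le\frac{3Lrk}{\sqrt{m\,\mu_{2s}(D)}}+3b\sqrt{\frac tm}+\beta_{2s}(D).
\]
\end{theorem}

\begin{theorem}[Single-Sample Learning Bound]\label{thm:single}
With probability at least $1-\delta$ over $\bz$, every $s\in[k]$ and $f=(D,w)$ with $m>16/(\lambda\,\mar(D,\bx)^2)$ satisfy
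\[
(P-\Pz)l_f\le\frac{3k}{\sqrt m}\max\left\{\frac{Lr}{\sqrt{\mu_s(D)}},\ \frac{2b}{\mar(D,\bx)}\right\}+2b\sqrt{\frac tm}+\beta_s(D).
\]
\end{theorem}

\subsection{Discussion of Theorems \ref{thm:over} and \ref{thm:inf}}\label{sec:compare}

We check that these theorems contain the originals. In the overcomplete setting, \citet{mehta2012} assume $s$-sparsity on $\bx$ and $m>387/(\lambda\,\mar(D,\bx)^2)$, and obtain
\[
\tilde O\left(b\sqrt{\frac{dk\log m+\log\frac1\delta}{m}}+\frac{b\,dk}{m}\log\frac1{\lambda\,\mar(D,\bx)^2}+\frac{Lr\sqrt s}{m\lambda\,\mu_s(D)}\right).
\]
Theorem~\ref{thm:over} gives this without the middle term, without the iterated logarithms hidden in $\tilde O$, and without their restriction on $r$.

In the infinite-dimensional setting, they add to the hypotheses of Theorem~\ref{thm:inf} the condition $m\ge43/(\lambda\,\mar(D,\bx\cup\bx'')^2)$, and obtain
\begin{equation}\label{eq:MG}
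\tilde O\left(\frac{Lrk\sqrt s}{\mu_{2s}(D)\sqrt m}+b\sqrt{\frac{(k^2+\log\frac1\delta)\log m}{m}}+\frac{Lr\sqrt s}{m\lambda\,\mu_s(D)}\right).
\end{equation}
Our first two terms are at most constant multiples of theirs. Their definition of $\mu_{2s}$ requires $2s\le k$, so the margin is at most $\lambda$ and their condition forces $m\ge43/\lambda^3\ge1/\lambda^2$. Hence $\beta_{2s}(D)\le3Lr\sqrt s/(\mu_{2s}(D)\sqrt m)$, which the first term of \eqref{eq:MG} absorbs.

\paragraph{Remarks on conditions}
If $\lambda>1$, every code is zero. The codes are then trivially stable, there is only one predictor, and the learning bounds reduce to Hoeffding's inequality. Only the original clause on retained margin depends on the size of $\lambda$.\footnote{For $1<\lambda\le43$ the clause holds because the correlations are at most $1$ in absolute value and move by at most $\varepsilon\le\tau'^2$. For large $\lambda$ it is false: take $x=e_1$, $D=(e_2,e_2)$, $\tilde D=(e_1,e_1)$, $s=1$, $\varepsilon=2$, $\lambda=344$, $\tau=\lambda-\frac14$ and $\tau'=\frac12$.} Mehta and Gray also state a Restricted Stability Theorem, which their learning bounds do not use and which we do not treat.

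\section{Tools}

\subsection{Perturbation and cells}

Everything we need about the LASSO is in the next lemma, proved in Appendix~\ref{app:stab}.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $D,D'\in\cD$ with $\|D-D'\|_{1,2}\le\varepsilon$, and let $x,x'\in B_H$. Let $\alpha$ be a code of $x$ for $D$ and $\alpha'$ a code of $x'$ for $D'$, with residuals $\rho$ and $\rho'$.
\begin{enumerate}
\item[(a)] $\|\alpha\|_1\le1/(4\lambda)$, and $\alpha_j=0$ whenever $|\ip{D_j}{\rho}|<\lambda$.
\item[(b)] $|\ip{D_j}{\rho}-\ip{D'_j}{\rho'}|\le\|x-x'\|+2\sqrt{\varepsilon/\lambda}$ for every $j$.
\item[(c)] If $\|\alpha-\alpha'\|_0\le n$, then $\displaystyle\|\alpha-\alpha'\|\le\frac{\|x-x'\|}{\sqrt{\mu_n(D)}}+\frac{5\varepsilon\sqrt n}{4\lambda\,\mu_n(D)}$.
\end{enumerate}
\end{lemma}

Taking $D'=D$ and $x'=x$ in (b) shows that the margin does not depend on the choice of code.

The unit ball of $\R^p$ can be covered by at most $(1+2/\epsilon)^p$ closed balls of radius $\epsilon$ \citep[Corollary 4.2.13]{vershynin2018}. Apply this with $\epsilon=1/(2m)$ to each atom and to $w/r$. For $H=\R^d$, it covers $\cD\times\cW$ by at most $(5m)^{(d+1)k}$ non-empty compact subsets, called \emph{cells}, such that any two members of a cell satisfy
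\[
\|D-D'\|_{1,2}\le1/m\qquad\text{and}\qquad\|w-w'\|\le r/m .
\]
The cells are fixed before the data are drawn.

\begin{lemma}[Loss in a Cell]\label{lem:cell}
Let $(D,w)$ and $(D',w')$ share a cell. Let $\alpha$ be a code of $x$ for $D$ and $\alpha'$ a code of $x'$ for $D'$.
\begin{enumerate}
\item[(a)] If $\mar(D,x)>\|x-x'\|+2/\sqrt{\lambda m}$, then $\|\alpha-\alpha'\|_0\le s$.
\item[(b)] If $\|\alpha-\alpha'\|_0\le n$, then for every $y$,
\[
l(y,\ip{w'}{\alpha'})\le l(y,\ip w\alpha)+\frac{Lr}{\sqrt{\mu_n(D)}}\|x-x'\|+\beta_n(D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:pert}(a,b), both codes vanish on a set $\cI$ that attains the margin.

(b) We have $|\ip{w'}{\alpha'}-\ip w\alpha|\le r\|\alpha'-\alpha\|+\frac rm\|\alpha'\|_1$. Apply Lemma~\ref{lem:pert}(c) to the first term and Lemma~\ref{lem:pert}(a) to the second, and use $\mu_n(D)\le1$.
\end{proof}

\subsection{Deviation inequalities}

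Hoeffding's inequality says that for a fixed $[0,b]$-valued function $g$ and any $a>0$, we have $(P-\Pz)g\le b\sqrt{a/(2m)}$ with probability at least $1-e^{-a}$. The overcomplete setting needs nothing more. In infinite dimensions we use the following instance of vector contraction \citep{maurer2016}, which is unrelated to sparse coding. Its proof is included in Appendix~\ref{app:contr}.

\begin{lemma}[Lipschitz Deviation]\label{lem:dev}
Let $h:\R^k\times\cY\to[0,b]$ be measurable and $K$-Lipschitz in its first argument, and put $h^U(x,y):=h(U^Tx,y)$. For any $a>0$, with probability at least $1-e^{-a}$,
\[
\sup_{U\in(B_H)^k}(P-\Pz)h^U\le\frac{3Kk}{\sqrt m}+b\sqrt{\frac a{2m}} .
\]
\end{lemma}

\section{Overcomplete setting}\label{sec:over}

For each cell $C$, define its envelope
\[
g_C(x,y):=\sup\bigl\{l(y,\ip{w'}{\alpha'}):(D',w')\in C,\ \alpha'\text{ a code of $x$ for }D'\bigr\}\in[0,b].
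\]
Measurability, here and in the next section, is checked in Appendix~\ref{app:meas}.

\begin{proof}[Proof of Theorem \ref{thm:over}]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every cell satisfies
\[
(P-\Pz)g_C\le\xi:=b\sqrt{\frac{(d+1)k\log(5m)+\log\frac1\delta}{2m}} .
\]
Take $s$ and $f$ as in the theorem, and a cell $C\ni f$. By definition, $l_f\le g_C$ everywhere. At each training point the margin exceeds $2/\sqrt{\lambda m}$, so Lemma~\ref{lem:cell} with $x'=x=x_i$ and $n=s$ gives $g_C\le l_f+\beta_s(D)$ there. Therefore
\[
Pl_f\le Pg_C\le\Pz g_C+\xi\le\Pz l_f+\beta_s(D)+\xi .\qedhere
\]
\end{proof}

\section{Infinite-dimensional setting}\label{sec:inf}

The number of cells must now be independent of the dimension. Like \citet{maurer2010} and \citet{mehta2012}, we factor the dictionary and cover only its finite-dimensional part.

\subsection{Factorization and Lipschitz envelopes}

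Enlarge $H$ if necessary so that $\dim H\ge k$. Write $D=US$, where $U:\R^k\to H$ is a linear isometry whose range contains the atoms, and $S:=U^TD$ lies in $\cS:=(B_{\R^k})^k$. For all $\alpha$,
\[
\|x-D\alpha\|^2=\|U^Tx-S\alpha\|^2+\|x-UU^Tx\|^2,\qquad D^T(x-D\alpha)=S^T(U^Tx-S\alpha).
\]
Thus $(D,x)$ and $(S,U^Tx)$ have the same codes and margins. Also $\mu_n(D)=\mu_n(S)$ for all $n$.

Cover $\cS\times\cW$ by at most $(5m)^{(k+1)k}$ cells. For a cell $C$, a level $s\in[k]$ and a slope $K>0$, define
\begin{equation}\label{eq:env}
h_{C,s,K}(v,y):=\sup\,\bigl[\,l(y,\ip{w'}{\alpha'})-K\|v-v'\|\,\bigr]_+ ,
\end{equation}
where $[\cdot]_+$ is the positive part. The supremum runs over $(S',w')\in C$, $v'\in B_{\R^k}$, and codes $\alpha'$ of $v'$ for $S'$ with $\|\alpha'\|_0\le s$. It is over a non-empty set, since $v'=\alpha'=0$ is allowed.

This function takes values in $[0,b]$, is $K$-Lipschitz in $v$, and is non-increasing in $K$. If $f=(US,w)$ with $(S,w)\in C$, the choice $(S',w',v',\alpha')=(S,w,U^Tx,\varphi_D(x))$ shows that
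\begin{equation}\label{eq:dom}
l_f(x,y)\le h_{C,s,K}(U^Tx,y)\qquad\text{whenever }\|\varphi_D(x)\|_0\le s .
\end{equation}
Let $p_s(D):=\Pi\{x:\|\varphi_D(x)\|_0>s\}$ be the mass of the remaining points.

\begin{lemma}[Envelope Bound]\label{lem:env}
With probability at least $1-\delta/2$, for all $f=(D,w)=(US,w)$, all cells $C\ni(S,w)$, all $s\in[k]$ and all $K>0$,
\[
Pl_f\le\Pz h^U_{C,s,K}+b\,p_s(D)+\frac{3Kk}{\sqrt m}+2b\sqrt{\frac tm}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dev} with $a=t$ to $h_{C,s,K'}$, for every $C$, every $s$, and every $K'$ in the grid $\{jb/(k\sqrt m):j\in[m]\}$. By \eqref{eq:t}, the total failure probability is at most $\delta/2$.

The claim is trivial if $K\ge b\sqrt m/k$ or $t\ge m$, because $Pl_f\le b$. Otherwise, round $K$ up to the nearest grid value $K'$. By \eqref{eq:dom}, Lemma~\ref{lem:dev} and $h_{C,s,K'}\le h_{C,s,K}$,
\[
Pl_f-b\,p_s(D)\le Ph^U_{C,s,K'}\le\Pz h^U_{C,s,K}+\frac{3Kk}{\sqrt m}+\frac{3b}m+b\sqrt{\frac t{2m}} .
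\]
Since $3\le t<m$, we have $3/m\le\sqrt{t/m}$.
\end{proof}

\subsection{Learning bounds}

It remains to choose a slope for which the envelope is nearly tight on the training sample.

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Condition on $\bz$ and the learned hypothesis. If $p_s(D)>t/m$, the probability that $\varphi_D$ is $s$-sparse on $\bx''$ is $(1-p_s(D))^m\le e^{-t}\le\delta/(2k)$. So with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:env} holds and $p_s(D)\le\min\{1,t/m\}\le\sqrt{t/m}$ for every $s$ allowed in the theorem.

Fix such an $s$ and take $K=Lr/\sqrt{\mu_{2s}(D)}$. The code $\varphi_D(x_i)$ and each code $\alpha'$ in \eqref{eq:env} are $s$-sparse, so their difference is $2s$-sparse. Lemma~\ref{lem:cell}(b), applied in $\R^k$ to the points $U^Tx_i$ and $v'$, gives
\[
h_{C,s,K}(U^Tx_i,y_i)\le l_f(x_i,y_i)+\beta_{2s}(D).
\]
Average over $i$ and substitute into Lemma~\ref{lem:env}.
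\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Put $\tau=\mar(D,\bx)$ and $K=\max\{Lr/\sqrt{\mu_s(D)},\,2b/\tau\}$. We use the envelope at level $k$, for which $p_k(D)=0$. Consider a term of \eqref{eq:env} at $(v,y)=(U^Tx_i,y_i)$. If $\|v-v'\|\ge\tau/2$, the term is zero. Otherwise $\|v-v'\|+2/\sqrt{\lambda m}<\tau$, and Lemma~\ref{lem:cell} bounds the term by $l_f(x_i,y_i)+\beta_s(D)$. Hence $\Pz h^U_{C,k,K}\le\Pz l_f+\beta_s(D)$, and Lemma~\ref{lem:env} finishes the proof.
\end{proof}

\section{Discussion and open problems}

The proofs isolate what each assumption does. The margin confines all nearby codes to a common set of $s$ atoms, and it is used only at training points. The unlabeled sample serves only to estimate how often the learned encoder fails to be sparse. Together with incoherence, either one is enough for a dimension-free bound.

Theorem~\ref{thm:single} answers the question of \citet{mehta2012} on dispensing with the second sample, at the price of a term of order $bk/(\mar(D,\bx)\sqrt m)$. We do not know whether this dependence on the margin is necessary, or whether the linear dependence on $k$ in Theorems~\ref{thm:inf} and~\ref{thm:single} can be reduced when $s$ is much smaller than $k$.

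\appendix

\section{Proof of Sparse Coding Stability Theorem}\label{app:stab}

Adding the optimality conditions of two convex problems is a standard device \citep{daniel1973}, and \citet{bellec2019} use it for perturbations of the design in regularized least squares. Mehta and Gray use it in the last step of their proof, after a separate chain of four lemmas has shown that sparsity is preserved. Here it does both jobs. For a fixed dictionary, an estimate like Lemma~\ref{lem:pert}(c) appears in \citet{sulam2020}.

\begin{proof}[Proof of Lemma \ref{lem:pert}]
(a) The optimality condition for a code is $D^T\rho\in\lambda\,\partial\|\alpha\|_1$ \citep{osborne2000}. That is, $|\ip{D_j}\rho|\le\lambda$ for all $j$, and $\ip{D_j}\rho=\lambda\operatorname{sign}(\alpha_j)$ when $\alpha_j\ne0$. This gives the second claim of (a), and also
\begin{equation}\label{eq:kkt}
\ip\rho{Dz}\le\lambda\|z\|_1\quad\text{for all }z\in\R^k,\text{ with equality at }z=\alpha .
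\end{equation}
In particular, $0\le\lambda\|\alpha\|_1=\ip\rho{x-\rho}\le\|\rho\|(1-\|\rho\|)$. So $\|\rho\|\le1$ and $\|\alpha\|_1\le1/(4\lambda)$. The same facts hold for $\rho'$ and $\alpha'$.

For the other two parts, put $E=D'-D$, $\Delta=\alpha'-\alpha$ and $e=x-x'+E\alpha'$. Then
\[
\rho-\rho'=D\Delta+e,\qquad\|e\|\le\|x-x'\|+\frac{\varepsilon}{4\lambda}.
\]
Using \eqref{eq:kkt} for each of the two problems,
\[
\ip\rho{D\Delta}\le\lambda\|\alpha'\|_1-\lambda\|\alpha\|_1\le\ip{\rho'}{D'\Delta}.
\]
Hence $\ip{\rho-\rho'}{D\Delta}\le\ip{\rho'}{E\Delta}\le\varepsilon\|\Delta\|_1$. The vectors $\rho-\rho'$ and $D\Delta$ differ by $e$, so
\begin{equation}\label{eq:key}
u^2\le\varepsilon\|\Delta\|_1+\|e\|\,u\qquad\text{for both }u=\|\rho-\rho'\|\text{ and }u=\|D\Delta\| .
\end{equation}

(b) The left side of (b) is at most $2$, so we may assume $\varepsilon\le\lambda$, in which case $\varepsilon\le\varepsilon/\lambda\le\sqrt{\varepsilon/\lambda}$. Since $\|\Delta\|_1\le1/(2\lambda)$, inequality \eqref{eq:key} gives $\|\rho-\rho'\|\le\|e\|+\sqrt{\varepsilon/(2\lambda)}$. Therefore
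\[
|\ip{D_j}\rho-\ip{D_j'}{\rho'}|\le\|\rho-\rho'\|+\varepsilon\le\|x-x'\|+\Bigl(\frac14+\frac1{\sqrt2}+1\Bigr)\sqrt{\frac\varepsilon\lambda},
\]
and the constant in parentheses is less than $2$.

(c) Let $\mu=\mu_n(D)>0$ and $u=\|D\Delta\|$. As $\Delta$ is $n$-sparse, $\|\Delta\|\le u/\sqrt\mu$ and $\|\Delta\|_1\le u\sqrt{n/\mu}$. Now \eqref{eq:key} gives $u\le\varepsilon\sqrt{n/\mu}+\|e\|$, so
\[
\|\Delta\|\le\frac{\|x-x'\|}{\sqrt\mu}+\frac{\varepsilon\sqrt n}{\mu}+\frac{\varepsilon}{4\lambda\sqrt\mu}.
\]
The claim follows because $\lambda\le1$ and $\mu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Apply Lemma~\ref{lem:pert} with $D'=\tilde D$ and $x'=x$. Part (b) gives the bound on the perturbed correlations. Since $2\sqrt{\varepsilon/\lambda}\le\tau$, part (a) shows that both codes vanish on $\cI$. Part (c) with $n=s$ then bounds their distance.
\end{proof}

\section{Proof of Lipschitz Deviation Lemma}\label{app:contr}

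The argument is that of \citet{maurer2016}, which extends one of \citet{meir2003}.

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs. For a class $\mathcal G$ of $[0,b]$-valued functions, the basic Rademacher bound \citep[Theorem 3.3]{mohri2018} states that with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:rad}
\sup_{g\in\mathcal G}(P-\Pz)g\le\frac2m\,\E_{\bz,\sigma}\sup_{g\in\mathcal G}\sum_{i=1}^m\sigma_ig(x_i,y_i)+b\sqrt{\frac a{2m}} .
\end{equation}
Fix $\bz$, put $h_i(U)=h(U^Tx_i,y_i)$ and $c=K\sqrt{\pi/2}$, and let $\gamma_1,\ldots,\gamma_m$ be independent standard Gaussian vectors in $\R^k$. Note that $K\|v\|=c\,\E|\ip{\gamma_i}v|$. For any bounded function $F$ of $U$,
\begin{align*}
\E_{\sigma_i}\sup_U\bigl[F(U)+\sigma_ih_i(U)\bigr]
&=\tfrac12\sup_{U,V}\bigl[F(U)+F(V)+h_i(U)-h_i(V)\bigr]\\
&\le\tfrac12\,\E_{\gamma_i}\sup_{U,V}\bigl[F(U)+F(V)+c\,|\ip{\gamma_i}{(U-V)^Tx_i}|\bigr]\\
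&=\E_{\gamma_i}\sup_U\bigl[F(U)+c\,\ip{\gamma_i}{U^Tx_i}\bigr].
\end{align*}
In the last step, symmetry in $U$ and $V$ removes the absolute value, and the two resulting suprema have the same distribution. Replacing the $m$ signs one at a time in this way gives
\[
\E_\sigma\sup_U\sum_i\sigma_ih_i(U)\le c\,\E_\gamma\sup_U\sum_i\ip{\gamma_i}{U^Tx_i}=c\sum_{j=1}^k\E_\gamma\Bigl\|\sum_i\gamma_{ij}x_i\Bigr\|\le ck\sqrt m .
\]
Insert this in \eqref{eq:rad} and use $2c\le3K$.
\end{proof}

\section{Measurability}\label{app:meas}

The expression in \eqref{eq:env} is continuous in $(w',v',\alpha')$, which ranges over a subset of $\R^{3k}$ that does not depend on $(v,y)$. The supremum can therefore be restricted to a countable dense subset. The same applies to the suprema over $U$.

For $g_C$, let $\Phi(x)$ be the set of predictions $\ip{w'}{\alpha'}$ in its definition. The cell is compact, codes are bounded, and a limit of codes is a code of the limiting problem. Hence $\Phi$ has a compact graph, and $x\mapsto\operatorname{dist}(q,\Phi(x))$ is lower semicontinuous for each $q\in\R$. Since $l$ is $L$-Lipschitz,
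\[
g_C(x,y)=\sup_{q\in\mathbb Q}\bigl[l(y,q)-L\operatorname{dist}(q,\Phi(x))\bigr],
\]
which is measurable.

\end{document}
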